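# A Short Proof of the Bound Between Balanced Min-Cut and Max-Cut

Claude

*Autonomous unpublished manuscript*

**Abstract.** Consider a complete graph on $km$ vertices, $k\ge 2$, whose non-negative edge weights satisfy the triangle inequality. Gonzalez and Murayama showed that, among partitions into $k$ sets of equal size, the largest cut is at most $\frac{k+1}{k-1}$ times the smallest, and at most twice the smallest when $k=2$. We obtain both bounds from one short induction with no case analysis. It gives the factor $1+\frac2k$, and only the partition on the smaller side of the inequality needs to have sets of equal size. We also include a short counting proof of their description of optimal equal-size partitions of points on a line.

## 1 Introduction

Let $G$ be a complete graph on $n=km$ vertices, where $k\ge2$, with non-negative edge weights $W$. For a partition $A$ of the vertices, let $f(A)$ be the total weight of the edges whose ends lie in different sets. A partition is *balanced* if it consists of $k$ sets of size $m$. The *$k$-Min-Cut* and *$k$-Max-Cut* problems ask for the least and the greatest value of $f$ over balanced partitions. We denote these values by $f^*_{Min}$ and $f^*_{Max}$. Following [5], we write $(k,t)$ in place of $k$ when $W$ satisfies the triangle inequality, and $(k,1)$ when the weights are distances between points on a line.

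Our main concern is Theorem 8 of Gonzalez and Murayama [5]. It states that under the triangle inequality

$$f^*_{Max}\le\frac{k+1}{k-1}\,f^*_{Min},\qquad\text{and}\qquad f^*_{Max}\le 2f^*_{Min}\ \text{ when } k=2. \tag{1}$$

Their proofs, omitted from [5], are described there as an elaborate accounting of the cost of turning one partition into the other. A later report [6] returns to these problems. We have seen only its abstract, so our comparisons are with [5].

The first inequality of (1) also follows from standard averaging (see [4] and the discussion of roundness in [8]). For disjoint sets $X$ and $Y$ of equal size, averaging the triangle inequality shows that the edges inside $X$ and inside $Y$ together weigh at most twice as much as the edges between them. Summing over the pairs of sets of a balanced partition $B$ bounds the weight of the whole graph by $\frac{k+1}{k-1}f(B)$. For $k=2$ this gives 3 rather than 2, and the shortest-path metric of $K_{m,m}$ shows that no better constant bounds the whole weight. The second inequality therefore needs something more.

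In this paper we prove both inequalities at once, in the stronger form $f^*_{Max}\le(1+\frac2k)f^*_{Min}$. We never transform one partition into the other, and we use one of them only as a coloring. We lower the weights until some edge of the other cut has weight zero, delete the ends of that edge, and repeat. Subtracting a simple weight function and recursing is the local-ratio idea of Bar-Yehuda and Even [1]. We have not found this application of it, or the factor $1+\frac2k$, in the literature.

For completeness we also prove the other structural result of [5], its Theorem 1, which solves the one-dimensional problems. The proof indicated there uses interchanges. Bukac [2] treats the Max-Cut half for $m\le16$ with computer assistance, and Schulz [9] studies the Min-Cut half as a diverse grouping problem. We count the edges that pass over each gap between consecutive points. This device is known: it underlies the dynamic program of Karpinski, Lingas and Sledneu [7], and de la Haye et al. [3] use it for two groups.

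Section 2 treats the line and Section 3 proves the main theorem. The two sections are independent, and neither relies on a cited result.

## 2 One-Dimensional Problems

Let the points be $P_1\le P_2\le\dots\le P_n$. Let $S$ be the partition that groups the points by their index modulo $k$, and let $S'$ be the partition into $k$ runs of $m$ consecutive points.

**Theorem 1** ([5, Theorem 1]). *The partition $S$ is optimal for the $(k,1)$-Min-Cut problem, and $S'$ is optimal for the $(k,1)$-Max-Cut problem.*

*Proof.* Take a balanced partition and an index $j<n$, and let $a_i$ be the number of points among $P_1,\dots,P_j$ that lie in the $i$th set. Then $0\le a_i\le m$ and $\sum a_i=j$. The gap $P_{j+1}-P_j\ge0$ contributes to $f$ once for every cut edge that passes over it. The number of such edges is

$$j(n-j)-\sum_i a_i(m-a_i)=j(n-j-m)+\sum_i a_i^2 .$$

Moving a unit from one entry to another that is at least as large increases $\sum a_i^2$. Hence, over all integer vectors satisfying the constraints, a minimizer has entries that differ by at most one, and a maximizer has at most one entry other than $0$ and $m$. Each of these conditions determines the vector up to order. The partition $S$ meets the first condition for every $j$, and $S'$ meets the second for every $j$. ∎

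## 3 Triangle Inequality Case

We begin with two disjoint sets $X$ and $Y$. In the complete graph on $X\cup Y$, call an edge a *cross* edge if it joins $X$ to $Y$, and an *inner* edge otherwise. Given a coloring of the vertices, call an inner edge *mixed* if its ends have different colors. The following lemma allows inner edges to have negative weight, which is what lets the induction go through.

**Lemma 2.** *Let $|X|=|Y|=m$, and color $X\cup Y$ arbitrarily with $k\ge2$ colors. Suppose the real weights $W$ are non-negative on cross edges, and that*

$$W(uv)\le W(uz)+W(zv) \tag{2}$$

*for every inner edge $uv$ and every vertex $z$ on the opposite side. Then*

$$\sum_{e\text{ mixed}}W(e)\ \le\ 2\Big(1-\frac1k\Big)\sum_{e\text{ cross}}W(e). \tag{3}$$

*Proof.* We use induction on $m$, the case $m=0$ being trivial. Let $xy$ be a lightest cross edge, with $x\in X$ and $y\in Y$, and let $\delta$ be its weight. Subtract $\delta$ from every cross edge and $2\delta$ from every inner edge. This preserves the hypotheses.

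A side whose color classes have sizes $a_1,\dots,a_k$ contains $\frac12(m^2-\sum a_i^2)\le\frac12(1-\frac1k)m^2$ mixed edges. So the left side of (3) has dropped by at most $2\delta(1-\frac1k)m^2$, and the right side by exactly this amount. It therefore suffices to prove (3) for the new weights.

Now $W(xy)=0$, so (2) gives

$$W(xu)\le W(yu)\ \text{ for } u\in X\setminus\{x\},\qquad W(yv)\le W(xv)\ \text{ for } v\in Y\setminus\{y\}.$$

Thus each mixed edge that meets $\{x,y\}$ is bounded by a different cross edge that meets $\{x,y\}$. Since cross weights are non-negative and $2(1-\frac1k)\ge1$, inequality (3) holds for the edges that meet $\{x,y\}$. It holds for the remaining edges by induction, and we add the two inequalities. ∎

**Theorem 3.** *Let $k\ge2$, and let the non-negative weights of $G$ satisfy the triangle inequality. If $B$ is a balanced partition and $A$ is any partition into at most $k$ sets, then*

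$$f(A)\le\Big(1+\frac2k\Big)f(B).$$

*In particular, $f^*_{Max}\le(1+\frac2k)f^*_{Min}$ for the $(k,t)$ problems.*

*Proof.* Color the vertices according to $A$. Let $M$ be the total weight of the edges cut by $A$ but not by $B$, so that $f(A)\le f(B)+M$. Add up (3) over all unordered pairs of sets of $B$. Each set belongs to $k-1$ pairs, so

$$(k-1)M\le2\Big(1-\frac1k\Big)f(B).$$

That is, $M\le\frac2k f(B)$. ∎

The factor $1+\frac2k$ equals 2 when $k=2$, and it is less than $\frac{k+1}{k-1}=1+\frac2{k-1}$ for every $k\ge2$. Hence Theorem 3 contains both parts of (1). It also shows that every balanced partition has relative error at most $\frac2k$ for $(k,t)$-Min-Cut and at most $\frac2{k+2}$ for $(k,t)$-Max-Cut.

We now examine how close the bound is to the truth. Let $\ell\ge2$ divide $k$, and take as vertices the cells of $k/\ell$ disjoint $\ell\times\ell$ arrays. Give an edge weight 0 if it lies within a row, weight 2 if it joins different rows of one array, and weight 1 if it joins different arrays. The triangle inequality holds because the vertices of a row behave as a single point and all other weights are 1 or 2.

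The $k$ rows form a balanced partition $A$, and the $k$ columns form a balanced partition $B$. The edges at each vertex have total weight $\ell(k+\ell-2)$. The partition $A$ cuts all of this weight, while $B$ leaves $2(\ell-1)$ of it uncut. Therefore

$$\frac{f^*_{Max}}{f^*_{Min}}\ \ge\ \frac{f(A)}{f(B)}=1+\frac{2(\ell-1)}{\ell(k+\ell-2)-2(\ell-1)} .$$

For $k=\ell=2$ the ratio is 2, so Theorem 3 is tight when $k=2$, as was already shown in [5]. For $k=\ell^2$ the ratio is $1+2/(k+2\sqrt k-2)$, so no constant $c<2$ makes $1+\frac ck$ a valid bound for all $k$. (Asymptotically tight instances are also announced in [6].) For $k=6$ and $\ell=3$ the ratio is $\frac{21}{17}>\frac65$. Thus the value $\frac k{k-1}$, which Fig. 2 of [5] labels a possible upper bound, is not an upper bound in general.

## 4 Discussion

We derived both bounds of [5] for the triangle inequality case from a single lemma. Its proof uses only the triangle inequality and the elementary estimate $\sum a_i^2\ge m^2/k$. The argument improves the factor to $1+\frac2k$ for $k\ge3$, and it compares a balanced cut with every cut into at most $k$ sets, balanced or not. We have not determined the best factor between $f^*_{Max}$ and $f^*_{Min}$ for any individual $k\ge3$.
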